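# THE BRANCH-AND-BOUND COMPLEXITY OF BEST SUBSET SELECTION WITH INFORMATION CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the fractional approach of Gómez and Prokopyev to best subset selection can be improved by branching rules and valid inequalities. We assume Gaussian errors, a full-rank design with $n\ge 2p$, a sufficiently sparse true model, and big-$M$ bounds with some slack. Let the penalty $\lambda$ per variable diverge with $\lambda^2=o(p)$, as for BIC when $\ln^2n=o(p)$, and let $p=o(n)$. For *every* design matrix, with high probability, the smallest tree that branches on variables has $\exp((1+o(1))\,p\ln\lambda/\lambda)$ leaves. Arbitrary disjunctions on the support, combined with all valid inequalities for the feasible region, reduce this to $\exp(\Theta(p/\lambda))$ and no further. The worst-case constant in the second exponent is $1/e$. We also give the exponents when $p$ is proportional to $n$. Finally, we construct an ill-conditioned design on which both sharp lower bounds survive low-rank convexification of the objective. On this design, maximizing the adjusted $R^2$ for a pure-noise response requires $2^{(1-o(1))p}$ leaves.

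## 1. Introduction

Consider the linear model $y=X\beta^0+\epsilon$, with design matrix $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$. An information criterion chooses a subset of the regressors by balancing its fit against its size. Gómez and Prokopyev (2021), henceforth GP, write this choice as

$$\min\left\{\frac{\|y-X\beta\|_2^2}{g(\mathbf 1'z)}:\ |\beta_i|\le M_iz_i,\ z\in\{0,1\}^p\right\},\tag{1}$$

where $g$ is positive, non-increasing and convex. They convexify the denominator using submodularity and solve the result by a Newton method whose subproblems are mixed-integer quadratic. We follow the numbering of their June 2019 preprint.

Their experiments raise two questions. First, the fractional method can beat the cardinality method, which solves one problem for each model size, by much more than a factor of $p$. Counting subproblems cannot explain this. Second, the fractional method usually reaches its time limit on their synthetic instances with $p=100$. Could better cuts or branching rules remove this difficulty? We address both questions by determining the size of an optimality proof.

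**Criteria.** Problem (1) is equivalent to minimizing $n\ln\|y-X\beta\|_2^2+\psi(\mathbf 1'z)$, where $\psi(k)=n\ln(g(0)/g(k))$. We attach a penalty rate $\lambda$ to each criterion.

| Criterion | $\psi(k)$ | $\lambda$ |
|---|---|---|
| MSE (adjusted $R^2$) | $n\ln\frac n{n-k}$ | $1$ |
| AIC | $2k$ | $2$ |
| AICc | $2kn/(n-k-1)$ | $2$ |
| HQIC | $2k\ln\ln n$ | $2\ln\ln n$ |
| BIC | $k\ln n$ | $\ln n$ |

A criterion is *diverging* if $\psi(k)=\lambda k$ with $\lambda\to\infty$, as for BIC and HQIC.

**Assumptions.** All data may depend on $p$, and $p\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. Let $S_0$ be the support of $\beta^0$ and let $k_0=|S_0|$. The following assumptions hold throughout.

- **(A1)** $X$ is deterministic with full column rank, $n\ge2p$, and $\epsilon\sim\mathcal N(0,\sigma^2I)$.
- **(A2)** $\lambda\ge1$, $\lambda k\le\psi(k)\le5\lambda k$ for $k\le p$, and $(k_0+1)\lambda^2=o(p)$.
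- **(A3)** $M_i\ge|\beta^0_i|+R\lambda\,\mathrm{se}_i$ for all $i$, where $R\to\infty$ arbitrarily slowly and $\mathrm{se}_i=\sigma\sqrt{((X'X)^{-1})_{ii}}$.

Random designs are covered by conditioning on $X$. If the standard errors $\mathrm{se}_i$ are $O(n^{-1/2})$ and $\beta^0\in\{0,1\}^p$, as in the synthetic model of GP with fixed $k_0$ and signal-to-noise ratio, then any constant $M>1$ satisfies (A3).

**Contributions and outline.** Define

$$\Phi(u)=n\ln\frac n{n-u},\qquad \Gamma=\max_{0<u\le p}\Phi(u)\ln\frac pu .$$

Both $\Phi(p)$ and $\Gamma$ have order $p$. If $p=o(n)$, then $\Phi(p)\sim p$ and $\Gamma\sim p/e$. Under (A1)–(A3), for a diverging criterion and every design, we prove the following w.h.p., where $c>0$ is an absolute constant.

| Method | Logarithm of the number of leaves needed |
|---|---|
| Each cardinality solved to optimality | $\Theta(p)$ |
| Problem (1), branching on variables | $(1+o(1))\,\Phi(p)\ln\lambda/\lambda$ |
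| Problem (1), any disjunctions on the support | between $cp/\lambda$ and $(1+o(1))\,\Gamma/\lambda$ |

The lower bounds allow every valid inequality for the feasible region. Orthogonal designs attain $\Gamma/\lambda$. For one ill-conditioned design with a pure-noise response, both sharp lower bounds also allow convexification of the objective by pieces of rank $o(p/\lambda)$.

Section 2 defines optimality certificates and proves the basic estimates. Section 3 treats branching on variables, and Section 4 treats general disjunctions. Section 5 gives the example, and Section 6 concludes.

## 2. Formulations and certificates

### 2.1. Certificates

Formulation (15) of GP is

$$\begin{aligned}\min\ &\|y-X\beta\|_2^2/s\\ \text{s.t. }& s\le g(0)+\sum_{i=1}^p\big(g(i)-g(i-1)\big)z_{(i)}\quad\text{for every ordering of }[p],\\ &|\beta_i|\le M_iz_i,\quad z\in\{0,1\}^p,\quad s>0 .\end{aligned}\tag{2}$$

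We measure the objective on the scale of the criterion. Let

$$\rho(\beta)=n\ln\frac{\|y-X\beta\|_2^2}{\|\epsilon\|_2^2},$$

and call $\rho(\beta)+n\ln(g(0)/s)$ the *score* of $(z,\beta,s)$. The score is an increasing function of the objective of (2). Let $v^*$ be its optimal value.

For a family $\mathcal F$ of subsets of $[p]$, let $K(\mathcal F)$ be the convex hull of the feasible points of (2) with $z=\mathbf 1_S$ for some $S\in\mathcal F$. Let $L(\mathcal F)$ be the infimum of the score over $K(\mathcal F)$.

**Definition 1.** A *certificate* is a collection of families, called *leaves*, that together contain all subsets of $[p]$ and each satisfy $L(\mathcal F)\ge v^*$.

Consider any branch-and-cut proof that branches on conditions determined by $z$ and adds inequalities valid for the feasible points of each node. These inequalities may involve $z$, $\beta$, $s$ and auxiliary variables. The relaxation at a leaf contains the corresponding $K(\mathcal F)$ after projection, so the proof gives a certificate.

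This applies to (2) and to the formulation of Miyashiro and Takano (2015). It also applies to the last Newton subproblem of GP, which proves $\|y-X\beta\|_2^2-t^*s\ge0$ at every leaf, where $t^*$ is the optimal ratio. Inequalities that remove feasible points by dominance, and branching on $\beta$, are outside the model. Convexification of the objective is added in Section 5.

**Remark 1.** All our lower bounds, with the same proofs, hold if leaves need only satisfy $L(\mathcal F)\ge v^*-o(p)$.

### 2.2. Fractional points in a leaf

By scaling, take $\sigma=1$. We may decrease $R$ whenever convenient, provided that $R\to\infty$. Put

$$\theta=\frac1{\lambda\sqrt R},\qquad\text{so that}\qquad(1-\theta)^{-p}=e^{o(p/\lambda)} .$$

For $U\supseteq S_0$, define

$$B_U=\{v:\ \operatorname{supp}v\subseteq U,\ |v_i|\le\sqrt R\,\mathrm{se}_i\ \ \forall i\},\qquad f(U)=\min_{v\in B_U}\rho(\beta^0+v).$$

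A family $\mathcal F$ is *$(U,k)$-rich* if there is a random member $S$ of $\mathcal F$ with $S_0\subseteq S\subseteq U$ and $|S|=k$ such that $\bar z_i:=\Pr(i\in S)\ge\theta$ for all $i\in U$. The relaxation of such a family can use all the variables of $U$ while paying for only $k$.

**Lemma 1.** *If $\mathcal F$ is $(U,k)$-rich, then $(\bar z,\beta^0+v,g(k))\in K(\mathcal F)$ for every $v\in B_U$. Hence $L(\mathcal F)\le f(U)+\psi(k)$.*

*Proof.* Let $\beta=\beta^0+v$. We have $\bar z_i=1$ on $S_0$, and $\theta M_i\ge\sqrt R\,\mathrm{se}_i$ for all $i$. Thus (A3) gives $|\beta_i|\le M_i\bar z_i$. Set $\beta^S_i=\beta_i/\bar z_i$ for $i\in S$, and $\beta_i^S=0$ otherwise. The point $(\mathbf 1_S,\beta^S,g(k))$ is feasible and has mean $(\bar z,\beta,g(k))$. ∎

The next lemma uses the standard device of deleting elements of low degree.

**Lemma 2.** *Let $\mu$ be a probability distribution on the $k$-sets containing $S_0$. If $\mu(\mathcal F)>0$, then there is a set $U$ such that $\mathcal F$ is $(U,k)$-rich and*

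$$\mu(\mathcal F)\le(1-\theta)^{-p}\,\mu(\{S:S\subseteq U\}).$$

*Proof.* Start with $U=[p]$, and condition $\mu$ on the event $\{S\in\mathcal F,\ S\subseteq U\}$. If some $i\in U$ has conditional probability below $\theta$, delete it from $U$ and repeat. Each deletion retains at least a fraction $1-\theta$ of the probability of the event. There are at most $p$ deletions, and no element of $S_0$ is deleted. ∎

When $\mu$ is uniform, Lemma 2 gives

$$\mu(\mathcal F)\le e^{o(p/\lambda)}\binom{|U|-k_0}{k-k_0}\Big/\binom{p-k_0}{k-k_0}\le e^{o(p/\lambda)}\left(\frac{|U|}p\right)^{k-k_0}.\tag{3}$$

### 2.3. Estimates for arbitrary designs

We use two classical facts.

- If $h$ is 1-Lipschitz, then each of the events $h(\epsilon)\ge\mathbb Eh+t$ and $h(\epsilon)\le\mathbb Eh-t$ has probability at most $e^{-t^2/2}$ for $t\ge0$ (Boucheron et al. 2013, Theorem 5.6).
- A centered Gaussian vector $\xi$ satisfies $\Pr(|\xi_i|\le c_i\ \forall i)\ge\prod_i\Pr(|\xi_i|\le c_i)$ (Šidák 1967).

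Let $P_U$ be the orthogonal projector onto the span of $\{x_i:i\in U\}$, and let $P=P_{[p]}$. Note that $u\le\Phi(u)\le2u$ on $[0,p]$, and $1\le\Phi'\le3$ on $[0,2n/3]$.

W.h.p., $\|P\epsilon\|_2^2=p+o(p)$ and $|n/\|\epsilon\|_2^2-1|\le n^{-1/4}$. In that case, uniformly for $|q|\le1.1p$,

$$n\ln\frac{\|\epsilon\|_2^2-q}{\|\epsilon\|_2^2}=-\Phi\!\left(\frac{qn}{\|\epsilon\|_2^2}\right)=-\Phi(q)+O(pn^{-1/4}).\tag{4}$$

In particular, $\rho_{\min}:=\min_{\beta\in\mathbb R^p}\rho(\beta)=-\Phi(p)+o(p)$.

**Lemma 3.** *For each $\tau\in(0,1)$ there is $\delta=\delta(\tau)\in(0,\tau/4)$, depending only on $\tau$, such that w.h.p.:*

*(a) $\rho(\beta)\ge-\tau p$ whenever $\|\beta\|_0\le\delta p$;*

*(b) $f(U)\le-\Phi(p)+\tau p$ whenever $U\supseteq S_0$ and $|U|\ge(1-\delta)p$.*

*Proof.* Let $H=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$, so that at most $e^{Hp}$ sets have size at most $\delta p$. Choose $\delta$ so small that $\omega:=(\sqrt\delta+2\sqrt H)^2<\tau/4$.

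(a) If $\beta$ is supported on $S$, then

$$\|y-X\beta\|_2^2\ge\|\epsilon\|_2^2-\|P_{S\cup S_0}\epsilon\|_2^2.\tag{5}$$

For $|S|\le\delta p$, the function $\|P_{S\cup S_0}\epsilon\|_2$ is 1-Lipschitz with mean at most $\sqrt{\delta p+k_0}$. Apply concentration with $t=2\sqrt{Hp}$ and a union bound. W.h.p., $\|P_{S\cup S_0}\epsilon\|_2^2\le(\omega+o(1))p$ for all such $S$. Now use (4).

(b) Fix $U$ and let $C=XB_U$. The least squares coefficients of $\epsilon$ on the columns in $U$ form a centered Gaussian vector. The $i$th variance is $\operatorname{dist}(x_i,\operatorname{span}\{x_l:l\in U\setminus\{i\}\})^{-2}\le\mathrm{se}_i^2$. By Šidák's inequality,

$$\Pr(P_U\epsilon\in C)\ge\Pr\big(|\mathcal N(0,1)|\le\sqrt R\big)^p=e^{-o(p)}.$$

The 1-Lipschitz function $\operatorname{dist}(P_U\epsilon,C)$ therefore vanishes with probability at least $e^{-o(p)}$. By the lower tail bound, its mean is $o(\sqrt p)$, uniformly in $U$. Since $P-P_U$ is a projector of rank at most $\delta p$,

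$$\mathbb E\operatorname{dist}(P\epsilon,C)\le\sqrt{\delta p}+o(\sqrt p).$$

The same union bound as in (a) gives $\operatorname{dist}(P\epsilon,C)^2\le(\omega+o(1))p$ for all the sets $U$ in (b). Finally,

$$\min_{v\in B_U}\|\epsilon-Xv\|_2^2=\|\epsilon\|_2^2-\|P\epsilon\|_2^2+\operatorname{dist}(P\epsilon,C)^2,$$

so (4) gives $f(U)\le-\Phi(p)+3\omega p+o(p)$. ∎

The vector $\beta^0$ is feasible, and a support larger than $\delta p$ pays a penalty of at least $\lambda\delta p$. Thus, w.h.p.,

$$\min\{-\tau p,\ \rho_{\min}+\lambda\delta(\tau)p\}\le v^*\le\psi(k_0).\tag{6}$$

As $\tau$ is arbitrary, $|v^*|=o(p)$ w.h.p. for a diverging criterion.

### 2.4. Comparison with existing results

Branch-and-bound for regression goes back at least to Furnival and Wilson (1974). The hardness results of Natarajan (1995) and Gupte and Vaikuntanathan (2021) apply to all algorithms, but concern worst-case data and rest on complexity assumptions. In the other direction, Fattahi and Gómez (2026) give compact formulations that are exact w.h.p. for banded, well-conditioned quadratics.

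Unconditional lower bounds for branching on variables are due to Jeroslow (1974) and Chvátal (1980). Dadush and Tiwari (2020) and Dey et al. (2023) treat general split disjunctions, the latter also for a randomly perturbed cross-polytope. Basu et al. (2020) show that the sparsity of the disjunctions can strongly affect tree size. From this literature we take the principle that a leaf containing too many integer points also contains a harmful fractional point.

To our knowledge, the published literature contains neither a sharp tree-size exponent for subset selection under Gaussian errors nor a lower bound valid for every design.

## 3. Branching on variables

A *simple tree* branches at each internal node either on an unfixed variable $z_i$ or by partitioning the possible values of $\mathbf 1'z$. The second option includes branching on the auxiliary variables of Miyashiro and Takano (2015).

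**Proposition 1.** *Assume (A1)–(A3) and a diverging criterion. W.h.p., the following hold.*

*(i) Every simple tree whose leaves form a certificate has at least $\exp((1-o(1))\Phi(p)\ln\lambda/\lambda)$ leaves.*

*(ii) Every tree for (2) that branches on variables, and only at nodes whose continuous relaxation has value below the optimum, has at most $\exp((1+o(1))\Phi(p)\ln\lambda/\lambda)$ leaves.*

*Proof.* (i) Fix $\tau\in(0,1/4)$ and let $\delta=\delta(\tau)$. Put

$$d=\lfloor\delta p\rfloor,\qquad j=\left\lfloor\frac{\Phi(p)-3\tau p}\lambda\right\rfloor,\qquad k=k_0+j+\left\lceil\frac{\tau p}\lambda\right\rceil .$$

Note that $k=o(p)$. Each binary word of length $d$ with $j$ ones defines a walk from the root, as follows.

- At a branching on $\mathbf 1'z$, take the child that allows the value $k$.
- At a branching on a variable of $S_0$, set that variable to one.
- At any other branching, set the variable to the next letter of the word.

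Consider a node reached after using at most $d$ letters. Let $U$ be the set of variables not fixed to zero, and let $O$ consist of $S_0$ and the variables fixed to one. Then $|U|\ge(1-\delta)p$ and $|O|\le k_0+j$.

The node contains every $k$-set between $O$ and $U$. A uniformly random such set contains each element of $U$ with probability at least $(k-|O|)/p\ge\tau/\lambda\ge\theta$. By Lemmas 1 and 3(b), the family $\mathcal F$ of the node satisfies

$$L(\mathcal F)\le-\Phi(p)+\tau p+\lambda k\le-\tau p+o(p).$$

Since $|v^*|=o(p)$, the node is not a leaf.

Every walk therefore uses its whole word. Different words end at nodes with disjoint subtrees, so the number of leaves is at least

$$\binom dj\ge(d/j)^j=\exp\big((1-o(1))\,j\ln\lambda\big).$$

Letting $\tau\to0$ proves (i).

(ii) Suppose that $a$ variables are fixed to one. The inequality of (2) that lists them first implies $s\le g(a)$. The score of the relaxation is then at least $\rho_{\min}+\lambda a$. Hence no branching occurs once

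$$a\ge a^*:=\left\lceil\frac{v^*-\rho_{\min}}\lambda\right\rceil=(1+o(1))\frac{\Phi(p)}\lambda .$$

Distinct leaves fix distinct sets of variables to one. Their number is thus at most $\sum_{a\le a^*}\binom pa\le(ep/a^*)^{a^*}$, which is the stated bound. ∎

The best and the worst rule for choosing the branching variable therefore have the same exponent. So does the whole Newton method of GP, whose subproblem minimizes $\|y-X\beta\|_2^2-ts$ over the constraints of (2).

**Corollary 1.** *Under the assumptions of Proposition 1, run Algorithm 1 of GP to optimality. Solve each subproblem exactly by branching on variables, only at nodes whose bound is below the optimal value of that subproblem. W.h.p., the total number of leaves is $\exp((1+o(1))\Phi(p)\ln\lambda/\lambda)$.*

*Proof.* The last subproblem gives a certificate, so Proposition 1(i) applies.

For the upper bound, let $k^*$ be the size of an optimal support of (1). Then $k^*\le a^*$. Every subproblem has $t\ge t^*$, and its optimal value is at most $(t^*-t)g(k^*)$. If $a\ge a^*$, then $\min_\beta\|y-X\beta\|_2^2\ge t^*g(a)$. A node with $a$ variables fixed to one thus has bound at least $(t^*-t)g(a)\ge(t^*-t)g(k^*)$.

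The count in Proposition 1(ii) therefore applies to each subproblem. There are $O(p)$ subproblems by Proposition 3 of GP, and $\ln p=o(p/\lambda)$. ∎

## 4. General disjunctions

### 4.1. Lower bounds for every design

For the problem of minimizing $\|y-X\beta\|_2^2$ subject to $\mathbf 1'z\le k$ and the big-$M$ constraints, we define certificates in the same way. The leaves must cover the supports of size at most $k$, and the score is $\rho(\beta)$.

**Proposition 2.** *There are absolute constants $c,\delta_0>0$ such that, under (A1)–(A3), w.h.p.:*

*(i) every certificate for (1) has at least $e^{cp/\lambda}$ leaves;*

*(ii) every certificate for the cardinality constrained problem with $k=\lfloor\delta_0p\rfloor$ has at least $e^{cp}$ leaves.*

*Proof.* (i) Let $\delta_1=\delta(1/2)$ and $\delta_2=\delta(\delta_1/4)$. Since $\Phi(p)\ge p$ and $\lambda\ge1$, inequality (6) gives

$$v^*\ge-\Phi(p)+\delta_1p-o(p).$$

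Let $k=\lfloor\delta_1p/(20\lambda)\rfloor$, so that $\psi(k)\le\delta_1p/4$. Let $\mu$ be uniform on the $k$-sets containing $S_0$.

Take a leaf $\mathcal F$ with $\mu(\mathcal F)>0$, and let $U$ be given by Lemma 2. If $|U|\ge(1-\delta_2)p$, then Lemmas 1 and 3(b) give $L(\mathcal F)\le-\Phi(p)+\delta_1p/2$, a contradiction. Hence (3) yields $\mu(\mathcal F)\le\exp(-\delta_2k+o(p/\lambda))$. The probabilities of the leaves sum to at least one, which proves (i).

(ii) Let $\delta_0=\delta(1/3)$, and define $\mu$ as before with $k=\lfloor\delta_0p\rfloor$. By Lemma 3(a), the optimal score is at least $-p/3$. If a family is $(U,k)$-rich with $|U|\ge(1-\delta_0)p$, its hull contains a point with $\rho\le-\Phi(p)+p/3\le-2p/3$. Such a family is not a leaf. By (3), every leaf has $\mu(\mathcal F)\le\exp(-\delta_0^2p+o(p))$. ∎

For a diverging criterion, Corollary 1 and Proposition 2(ii) give an exponential separation between the two methods compared by GP. On every design, the fractional method needs $e^{o(p)}$ leaves, whereas solving each cardinality to optimality needs $e^{\Omega(p)}$.

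### 4.2. A smaller certificate

General disjunctions remove the factor $\ln\lambda$ from the exponent. We cover the supports by larger random sets, as in the information set decoding of Prange (1962). To control the fit of all these sets at once, we build them from a fixed partition into blocks.

**Proposition 3.** *Assume (A1)–(A3) and a diverging criterion. There is a collection of at most $\exp((1+o(1))\Gamma/\lambda)$ families, depending only on $n$, $p$ and $\lambda$, that is a certificate w.h.p. Each family has the form $\mathcal F(U,j)=\{S\subseteq U:|S|=j\}$.*

*Proof.* Let $j_0=p\lambda^{-9/8}$. Give each support of size below $j_0$ its own leaf. Such a leaf always satisfies $L\ge v^*$, and there are at most $(ep/j_0)^{j_0}=e^{o(p/\lambda)}$ of them.

Partition $[p]$ into $m=\lceil p/a\rceil$ blocks of size at most $a=\lceil\sqrt\lambda\rceil$. By concentration, with probability at least $1-2^me^{-2m}$, every union $U$ of blocks satisfies

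$$\|P_{U\cup S_0}\epsilon\|_2^2\le\big(\sqrt{|U|+k_0}+2\sqrt m\big)^2=|U|+O(p\lambda^{-1/4}).$$

On $K(\mathcal F(U,j))$, the vector $\beta$ is supported on $U$ and $s\le g(j)$. By (4), (5) and $v^*\le\lambda k_0\le p/\lambda$,

$$L(\mathcal F(U,j))-v^*\ge\lambda j-\Phi(|U|)-O(p\lambda^{-1/4}).\tag{7}$$

For $j\ge j_0$, define $u_j\le p$ by

$$\Phi(u_j)=\min\{\Phi(p),\ (1-\lambda^{-1/16})\lambda j\}.$$

If $|U|\le u_j$, the right side of (7) is at least $p\lambda^{-3/16}-O(p\lambda^{-1/4})>0$. It remains to cover the $j$-sets by unions of blocks with at most $u_j$ elements.

If $u_j=p$, the set $U=[p]$ suffices. Otherwise $j=O(p/\lambda)$ and $u_j\ge\lambda j/3$. Let $b=\lfloor u_j/a\rfloor$, so that $j/b=O(\lambda^{-1/2})$. A fixed $j$-set meets at most $j$ blocks. A uniformly random union of $b$ blocks therefore contains it with probability at least

$$q_j:=\left(\frac{b-j}m\right)^j=\left((1-o(1))\frac{u_j}p\right)^j .$$

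After $\lceil p/q_j\rceil$ independent draws, the probability that some $j$-set is uncovered is at most $2^pe^{-p}<1$. A cover of this size thus exists. Uniformly in $j$,

$$\ln(1/q_j)=j\ln(p/u_j)+o(j)\le(1+o(1))\Gamma/\lambda .$$

Summing over $j$ completes the proof. ∎

### 4.3. Orthogonal designs

The constant in Proposition 3 cannot be improved. Let $u^*$ attain the maximum defining $\Gamma$. Since $p/e\le\Gamma\le2u^*\ln(p/u^*)$, the ratio $u^*/p$ is bounded away from 0 and 1.

**Proposition 4.** *Assume (A1)–(A3) and a diverging criterion. If the columns of $X$ are orthogonal, then w.h.p. every certificate has at least $\exp((1-o(1))\Gamma/\lambda)$ leaves.*

*Proof.* We may assume $R\le\sqrt\lambda$. The variables $\xi_i=x_i'\epsilon/\|x_i\|_2$ are independent standard Gaussians. Put $w_i=\xi_i^2$ if $i\notin S_0$ and $\xi_i^2\le R$, and $w_i=0$ otherwise. Write $w(U)=\sum_{i\in U}w_i$. By Chebyshev's inequality, $w([p])=p+o(p)$ w.h.p.

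Choose $v_i=\xi_i\,\mathrm{se}_i$ for the indices $i\in U$ with $w_i>0$, and $v_i=0$ otherwise. Then $v\in B_U$ and $\|\epsilon-Xv\|_2^2=\|\epsilon\|_2^2-w(U)$. By (4), $f(U)\le-\Phi(w(U))+o(p)$ for all $U\supseteq S_0$.

Let $j=\lfloor\Phi(u^*)/\lambda\rfloor$. Draw $j$ indices successively without replacement, with probabilities proportional to $w_i$, and add them to $S_0$. Let $\mu$ be the law of the resulting set.

For a leaf $\mathcal F$ with $\mu(\mathcal F)>0$, take $U$ from Lemma 2. Lemma 1 and $|v^*|=o(p)$ give $\Phi(w(U))\le\Phi(u^*)+o(p)$, so $w(U)\le u^*+o(p)$. Given the previous draws, each draw falls in $U$ with probability at most

$$\frac{w(U)}{w([p])-jR}\le\frac{u^*}p+o(1).$$

Hence $\mu(\mathcal F)\le e^{o(p/\lambda)}(u^*/p+o(1))^j=\exp(-(1-o(1))\Gamma/\lambda)$. ∎

## 5. Convexification of the objective

The preceding lower bounds leave the quadratic in the objective unchanged. Stronger formulations decompose it and convexify each piece together with the indicators. Examples are the perspective reformulation (Frangioni and Gentile 2006), rank-one convexification (Atamtürk and Gómez 2019) and low-rank convexification (Han and Gómez 2021). We now show that these do not improve the worst-case exponents.

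### 5.1. Strengthened bounds

For a matrix $A$, let $\varphi_A(z,\beta)$ be the convex envelope of $\|A\beta\|_2^2$ on the set of pairs $(z,\beta)$ with $z$ binary and $\beta_i(1-z_i)=0$ for all $i$. This function is non-increasing in $z$, because changing an indicator from zero to one preserves feasibility.

Given $\mathcal F$, discard the variables outside $V=\bigcup_{S\in\mathcal F}S$. A *rank-$r$ decomposition* is a finite sum

$$X_V'X_V=Q_0+\sum_lA_l'A_l,$$

where $Q_0\succeq0$ and each $A_l$ has at most $r$ rows. Define $L_r(\mathcal F)$ in the same way as $L(\mathcal F)$, with the numerator replaced by

$$\|y-X\beta\|_2^2+\sup\sum_l\big(\varphi_{A_l}(z,\beta)-\|A_l\beta\|_2^2\big).\tag{8}$$

The supremum is over all rank-$r$ decompositions, so the decomposition may change from leaf to leaf and from point to point. A *rank-$r$ certificate* is a certificate with $L_r$ in place of $L$.

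### 5.2. The example

For $\eta>0$, define $X_\eta\in\mathbb R^{n\times p}$ by

$$(X_\eta)_{mi}=\begin{cases}(\eta i)^{m-1}&m\le p,\\0&m>p.\end{cases}$$

As $\eta\to0$, any $k$ columns span approximately the first $k$ coordinates. The same degeneration appears in the flat limit of interpolation (Driscoll and Fornberg 2002).

**Lemma 4.** *Assume (A1)–(A3), with $X=X_\eta$ and $\beta^0=0$, and let $1\le r=o(p/\lambda)$. If $\eta=\eta(n,p)$ is small enough, then w.h.p.:*

*(a) $v^*\ge\min_{k\le p}\{\psi(k)-\Phi(k)\}-o(p)$;*

*(b) every $(U,k)$-rich family satisfies $L_r(\mathcal F)\le\psi(k)-\Phi(|U|)+o(p)$, uniformly in $\mathcal F$, $U$ and $k$.*

*Proof.* Here $y=\epsilon$. W.h.p., $\|y\|_2^2\le2n$ and, by Kolmogorov's maximal inequality,

$$\max_{h\le p}\Big|\sum_{m\le h}y_m^2-h\Big|=o(p).\tag{9}$$

In this proof, the constants in $O(\cdot)$ terms involving $\eta$ depend only on $n$ and $p$. We choose $\eta$ last.

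*Step 1: interpolation.* Let $|S|=h$ and $b\in\mathbb R^h$. Vandermonde matrices are invertible, so a unique vector $\beta$ supported on $S$ satisfies $(X\beta)_m=b_m$ for $m\le h$. It has norm $O(\eta^{1-h}\|b\|_2)$, and the other coordinates of $X\beta$ are $O(\eta\|b\|_2)$. Thus $P_S$ is within $O(\eta)$ of the projector onto the first $h$ coordinates. Together with (4) and (9), this proves (a).

Similarly, the first $p-1$ coordinates of any column can be cancelled by the other columns, with coefficients independent of $\eta$. Its distance to their span is therefore $O(\eta^{p-1})$, that is, $1/\mathrm{se}_i=O(\eta^{p-1})$.

*Step 2: a fractional point.* Let $J=\lceil2/\theta\rceil$, and decrease $R$ so that $rJ=o(p)$. Let $\mathcal F$ be $(U,k)$-rich with marginals $\bar z$, and put $h=|U|-rJ$. If $h\le0$, then $\Phi(|U|)=o(p)$, and the point $(\bar z,0,g(k))$ proves (b).

Otherwise, let $\bar\beta$ be supported on $h$ elements of $U$ and interpolate $y_1,\dots,y_h$. Since $h\le p-1$, Step 1 gives $|\bar\beta_i|=O(\eta\,\mathrm{se}_i)$. Thus $\bar\beta\in B_U$ for small $\eta$, and $(\bar z,\bar\beta,g(k))\in K(\mathcal F)$ by Lemma 1. Moreover,

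$$\|y-X\bar\beta\|_2^2=\sum_{m>h}y_m^2+O(\eta).\tag{10}$$

For each $D\subseteq U$ with $|D|\le rJ$, there is a vector $\gamma^D$ supported on $U$ such that

$$\gamma^D_i=\bar\beta_i\quad(i\in D),\qquad\|X\gamma^D\|_2=O(\eta).\tag{11}$$

To obtain it, use $h$ columns of $U\setminus D$ to cancel the first $h$ coordinates of $\sum_{i\in D}\bar\beta_ix_i$. The coefficients are $O(\eta^{1-h})$, and the remaining rows of $X$ are $O(\eta^h)$.

*Step 3: one piece.* Let $A$ be a piece of a rank-$r$ decomposition. Choose disjoint sets $D_1,\dots,D_J\subseteq U$ successively, so that $D_q$ indexes a basis for the span of the columns of $A$ in $U\setminus(D_1\cup\dots\cup D_{q-1})$. Some of these sets may be empty. Let $D$ be their union, so that $|D|\le rJ$.

Let $W$ be the span of the columns in $D_J$, and let $\Pi$ project onto $W^\perp$. The columns in each $D_q$ span a space containing $W$, and the columns in $U\setminus D$ lie in $W$.

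For $q\le J$, choose $\beta^q$ supported on $D_q$ with $A\beta^q=(I-\Pi)A\bar\beta$. Put $\beta^{J+1}=(J+1)\bar\beta-\sum_{q\le J}\beta^q$. Then

$$A\beta^{J+1}=(I-\Pi)A\bar\beta+(J+1)\Pi A\bar\beta .$$

Average the $J$ points $(\mathbf 1_{D_q},\beta^q)$ and the point $(\mathbf 1_U,\beta^{J+1})$ with equal weights. The average coefficient vector is $\bar\beta$. The average indicator vector is at most $\frac2{J+1}\mathbf 1_U\le\bar z$. By convexity and monotonicity,

$$\varphi_A(\bar z,\bar\beta)\le\|(I-\Pi)A\bar\beta\|_2^2+(J+1)\|\Pi A\bar\beta\|_2^2=\|A\bar\beta\|_2^2+J\|\Pi A\bar\beta\|_2^2 .$$

The columns of $\Pi A$ in $U\setminus D$ vanish, so $\Pi A\bar\beta=\Pi A\gamma^D$. This piece therefore contributes at most $J\|A\gamma^D\|_2^2$ to the sum in (8).

*Step 4: all pieces.* Group the pieces according to their set $D$. Since $\sum_lA_l'A_l\preceq X_V'X_V$, each group contributes at most $J\|X\gamma^D\|_2^2$. There are at most $2^p$ groups and $J\le p$. By (11), the supremum in (8) is $O(\eta^2)$.

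Choose $\eta$ so that this term and the error in (10) total at most one. Then (4), (9) and $h=|U|-o(p)$ prove (b). ∎

**Proposition 5.** *Assume (A1)–(A3), with $\beta^0=0$ and $X=X_\eta$ for small enough $\eta=\eta(n,p)$. Let $1\le r=o(p/\lambda)$. W.h.p., the number of leaves of every rank-$r$ certificate is at least:*

*(i) $\exp((1-o(1))\Phi(p)\ln\lambda/\lambda)$ for a diverging criterion, if the certificate comes from a simple tree;*

*(ii) $\exp((1-o(1))\Gamma/\lambda)$ for a diverging criterion;*

*(iii) $2^{(1-o(1))p}$ for MSE;*

*(iv) $(5/4)^{(1-o(1))p}$ for AIC and AICc.*

*The exponents in (i)–(iii) are attained.*

*Proof.* Each of these criteria satisfies $\psi\ge\Phi$ on $[0,p]$, so $v^*\ge-o(p)$ by Lemma 4(a).

For (i), repeat the proof of Proposition 1(i), using Lemma 4(b) in place of Lemmas 1 and 3(b). This is possible because $\Phi(|U|)\ge\Phi(p)-3\delta p$ when $|U|\ge(1-\delta)p$, and $3\delta<\tau$.

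For the other parts, let $\mu$ be uniform on the $k$-sets. By Lemmas 2 and 4(b), each leaf with $\mu(\mathcal F)>0$ has a set $U$ with

$$\Phi(|U|)\le\psi(k)+o(p),\qquad\mu(\mathcal F)\le e^{o(p/\lambda)}\binom{|U|}k\Big/\binom pk .$$

For (ii), take $k=\lfloor\Phi(u^*)/\lambda\rfloor$. Then $|U|\le u^*+o(p)$, and (3) gives the bound.

For (iii), we have $\psi=\Phi$. Take $k=\lfloor p/2\rfloor$. Then $|U|\le k+o(p)$, so $\binom{|U|}k=e^{o(p)}$, while $\binom pk=2^{(1-o(1))p}$.

For (iv), take $k=\lfloor p/5\rfloor$. The inequality $\ln\frac{1+x}{1-x}\ge2x$, at $x=k/(n-k)$, gives $\Phi(2k)\ge2kn/(n-k)$. Both criteria thus satisfy $\psi(k)\le\Phi(2k)+O(1)$, and so $|U|\le2k+o(p)$. By Stirling's formula,

$$\binom pk\Big/\binom{|U|}k\ge\left(\frac5{4^{4/5}}\right)^p4^{-p/5}e^{-o(p)}=(5/4)^pe^{-o(p)} .$$

Finally, $L_r\ge L$. The bounds (i), (ii) and (iii) are therefore matched by Proposition 1(ii), Proposition 3 and complete enumeration, respectively. ∎

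## 6. Conclusion

Under (A1)–(A3) and for diverging criteria such as BIC, the fractional approach needs exponentially fewer leaves than solving every cardinality to optimality, whatever the design. Its exponent does not depend on the choice of branching variables, and no valid inequality for the feasible region improves it. Disjunctions on groups of variables save a factor of order $\ln\lambda$ in the exponent, and no disjunction on the support saves more than that order.

The results are asymptotic and concern the proof systems defined here, rather than all algorithms. For non-orthogonal designs in general, we determine the exponent of the smallest certificate only up to a constant factor. The example of Section 5 is severely ill-conditioned, so it does not limit convexification on well-conditioned data. It shows that a better guarantee for low-rank convexification must rely on some property of the design.
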